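# Conditional Independence and the Decidability of Model Checking Common Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Under synchronous perfect recall, model checking temporal specifications with common knowledge is undecidable. This paper determines which dependency graphs are responsible. An *architecture* records which variables of a looping program are random, which variables each assignment reads, and which variables each agent observes. Programs on it have arbitrary finite domains, arbitrary assignment functions and a single initial state. Specifications may use past and future temporal operators.

For every architecture and group of agents we prove a dichotomy. Either the common knowledge relation is regular in every program and model checking is decidable, or model checking is undecidable for one fixed program. The boundary is a conditional independence property, and it is decidable on which side an architecture lies. For two agents, and for larger groups under a condition on the ancestors of their observations, we give a polynomial time graphical test.

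## 1 Introduction

Epistemic model checking verifies statements about what the agents of a system know. It is particularly expensive when the agents remember all their observations. Van der Meyden [15] showed that much of this cost can be avoided by examining the dependency graph of the program. A d-separation analysis identifies variables that are irrelevant to a formula, and removing them can save orders of magnitude in running time. That work treats bounded runs and finitely nested knowledge.

For unbounded runs and common knowledge, model checking is undecidable [16]. Decidable cases are known, such as broadcast systems [13] and agents with comparable observations [3]. This raises the question of how far reasoning about the dependency graph can go. For which graphs can every program be verified?

The present paper answers this question for any number of agents. The setting is synchronous perfect recall, finite-domain programs with a single initial state, and a logic with past and future operators.

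The answer is a conditional independence property, in which one conditions on everything that is common knowledge. A d-separation test first selects the variables that matter. Model checking is decidable exactly when, in every program, each selected variable is conditionally independent of its own value at every other time. We also prove that this property is decidable.

The main step is a factorization theorem. The graph determines a partition of the selected variable instances, and every common knowledge class of every program is a product over this partition. If the parts are finite, a finite automaton recognizes the common knowledge relation. If a part is infinite, chains of indistinguishable histories can simulate a Turing machine. The decidable side includes systems in which nothing is public, observations are incomparable, and no finite depth of mutual knowledge amounts to common knowledge.

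Section 2 gives the model and Section 3 two examples. Section 4 states the dichotomy. Section 5 develops the constructions that Sections 6 and 7 use to prove its two sides. Section 8 shows how to decide the criterion, and Section 9 discusses related work.

## 2 Background: Knowledge, Time and Dependency Graphs

### 2.1 Architectures and Programs

An *architecture* has a finite set $V$ of variables, and a set $Q_i\subseteq V$ of observed variables for each of finitely many agents $i$. Each variable is *random* or *computed*. A computed variable reads specified variables of the current step and of the previous step. Reads within a step are acyclic. This is what remains of a loop body built from statements $rand(v)$ and $v:=e$, one for each variable, when we remember only which variables occur in each expression.

The *dependency graph* has a node $v^t$ for every $v\in V$ and $t\in\mathbb Z$. The parents of a node are the instances that it reads. Instances of random variables are *sources*. The *family* of a node consists of the node and its parents. Paths may have length zero, and $An(X)$ is the set of nodes with a directed path to $X$.

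A *program* on the architecture gives each variable a finite nonempty domain and an initial value, and gives each computed variable a function of the values it reads. A *run* $s_0s_1\ldots$ starts in the initial state. At each later step the random variables take arbitrary values and the others are computed. A *history* of length $h$ is a prefix $s_0\ldots s_h$ of a run.

Two histories are related by $\sim_i$ if they have the same length and agree on $Q_i$ at all times. Fix a nonempty group $G$ of agents, and let $\sim_G$ be the equivalence relation generated by the $\sim_i$ with $i\in G$. We call $\sim_G$ *regular* if a finite automaton recognizes it when reading two histories in parallel.

### 2.2 The Logic

Formulas are built from atoms $v=a$ using

- the boolean connectives;
- the temporal operators next, until, previous and since;
- quantification over the runs that extend the current history;
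- the operators $K_i$ and $C_G$.

They are evaluated at a run and a time. The formula $K_i\phi$ holds if $\phi$ holds at all points with a $\sim_i$-related history, and $C_G\phi$ is defined in the same way from $\sim_G$. *Model checking* asks whether a formula holds at time 0 of every run of a program.

We use the following classical facts.

- The monadic second-order (MSO) theory of $(\mathbb N,<)$ is decidable, and a set of finite words is MSO-definable exactly when it is regular [4].
- Every first-order property of a finite word can be expressed at its last position using previous and since [11].

A run can be coded by finitely many sets of numbers, and every operator except $C_G$ translates directly into MSO. Hence an MSO definition of $\sim_G$ makes model checking decidable.

### 2.3 Networks

It is convenient to let programs vary with time. A *network* gives each node a finite nonempty domain, and gives each non-source a function of its parents. All but finitely many nodes must be *constant*, meaning that their domain is a singleton. A *world* is an assignment to all nodes that satisfies the equations. Worlds correspond bijectively to assignments to the sources. The histories of length $h$ of a program form a network whose nonconstant nodes have times $1,\ldots,h$.

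Let $O_i$ be the set of nodes $c$ such that every directed path from a source to $c$ contains an instance of a variable in $Q_i$. This is the usual closure under functional determination [8]. By induction along the graph, worlds that agree on the instances of $Q_i$ agree on $O_i$. Every node outside $O_i$ is reached from a source by a path avoiding $O_i$.

From now on all agents belong to $G$. An *$i$-move* is a pair of worlds that agree on $O_i$, and a *move* is an $i$-move for some $i$. A *class* is a connected component of the graph of moves. For histories, these are exactly the $\sim_G$-classes, and we write $\sim_G$ for networks too.

## 3 Examples

**Repeated Dining Cryptographers.** Take $n\ge3$ agents in a ring, as in Chaum's protocol [5], and let $G$ contain them all. Each round has random variables $coin_i$ and $paid_i$. The announcement $say_i$ reads $paid_i$, $coin_i$, $coin_{i-1}$ and the announcements of the previous round. Agent $i$ observes $paid_i$, its two coins and all announcements.

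Model checking is decidable on this architecture. It becomes undecidable if one agent $i$ gets a private memory variable that reads $coin_i$ and its own previous value, and is read by $say_i$.

**A one-way chain.** Let $x,y$ be random. Let $a^t$ read $x^t$ and $y^{t-1}$, and let $b^t$ read $x^t$ and $y^t$. Agent 1 observes $y,a$ and agent 2 observes $x,b$. Consider the boolean program
$$a^t=x^t\wedge\neg y^{t-1},\qquad b^t=y^t\wedge\neg x^t,\qquad y^0=1.$$
A move can change an entry of $y^0,x^1,y^1,x^2,\ldots$ just when the preceding entry is 1. This is the rule of the East model in statistical physics [10]. Starting with all random choices equal to 0, it takes exactly $2h$ moves to reach $y^h=1$. So common knowledge does not coincide with mutual knowledge of any fixed depth.

Model checking is nevertheless decidable on this architecture. It becomes undecidable if $a^t$ also reads $x^{t-1}$. Section 8.3 justifies the claims about both examples.

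## 4 Conditional Independence Given Common Knowledge

Put
$$P=\bigcap_{i\in G}O_i,\qquad A=\bigcap_{i\in G}An(O_i).$$
Nodes of $P$ are *public*. The set $A$ contains $P$ and is closed under parents.

Two nodes of $A\setminus P$ are *adjacent* if they lie in the family of a common node of $A$. The connected components are called *cells*. They are the components that remain when the graph on $A$ is moralized [12] and the public nodes are deleted.

A cell is *watched* if, for every agent $i$, some directed path avoiding $P$ leads from the cell to $O_i$. The nodes of watched cells are *sites*. Equivalently, a site is a node of $A\setminus P$ that $P$ d-separates from none of the sets $O_i\setminus P$. Being a site is invariant under time shifts and can be tested by reachability in a finite graph.

As in [15], nodes $y,z$ are *independent* in a set of worlds if every value of $y$ occurring in the set occurs together with every value of $z$ occurring in it.

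**Definition 1.** Sites $y,z$ are *linked*, written $y\approx z$, if they fail to be independent in some class of some network. Equivalently, there are predicates $F_y$ on the value of $y$ and $F_z$ on the value of $z$ that each hold somewhere in that class, but never together. The architecture is *tame* for $G$ if no site $v^s$ is linked to a site $v^t$ with $t\ne s$.

Using only the histories of programs would give the same notion of tameness. Indeed, running all time shifts of a network side by side gives a program, whose long histories contain that network as an independent factor.

**Theorem 1.** *For every architecture and group $G$, with programs and formulas as in Section 2, the following are equivalent.*

1. *The architecture is tame for $G$.*
2. *The relation $\sim_G$ is regular in every program on the architecture.*
3. *Model checking is decidable for programs on the architecture.*

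*If these conditions fail, model checking is undecidable for one fixed program. For that program and a fixed formula $C_G\phi$, evaluation at a given history is PSPACE-complete.*

*It is decidable, given the architecture and $G$, whether the conditions hold.*

Propositions 1, 2 and 3 below together prove the theorem.

For worlds $u,w$ and a set $U$ of nodes, let $u[U\leftarrow w]$ be the world that takes its sources in $U$ from $w$ and its other sources from $u$.

**Lemma 1.** *Let $u,w$ agree on $P$.*

*(a) If $U$ is a union of cells, then $u[U\leftarrow w]$ agrees with $w$ on $U\cup P$ and with $u$ on $A\setminus U$. In particular, the values in a cell are determined by its sources and the public values.*

*(b) If $u,w$ also agree on all sites, then $u\sim_G w$.*

*Proof.* (a) The non-public members of the family of a node of $A$ lie in one cell. So the stated assignment satisfies every equation in $A$, and $A$ is closed under parents.

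(b) A source outside $A$ is not an ancestor of some $O_i$, so changing it is a move. For an unwatched cell $H$, the worlds $u$ and $u[H\leftarrow w]$ agree on $P$. Every node at which they differ is therefore reached from $H$ by a path avoiding $P$, so they agree on some $O_i$. Finitely many changes of these two kinds turn $u$ into $w$. ∎

## 5 Constructions on Networks

### 5.1 Registers and Devices

We *extend* a network by adding components to the values of finitely many nodes, computing the old components as before. Each world of the extension lies over an old world, and each $i$-move lies over an $i$-move. Taking the product with another network is one kind of extension. We use two others.

- A *register* at $y\notin O_i$, *hidden from $i$*, is a component chosen freely at a source and copied to $y$ along a path avoiding $O_i$. Changing only the register is an $i$-move. Every non-public node can hold a register.
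- If $c\in An(O_j)$, a function of the values in the family of $c$ can be *forwarded to $j$*, by copying it along a path from $c$ to $O_j$.

We want to impose three kinds of restriction.

| Restriction | Data | Worlds satisfying it | Permitted moves |
|---|---|---|---|
| *constraint* | a predicate $\gamma$ on the family of a node of $A$ | $\gamma$ holds | $\gamma$ holds at both ends |
| *exclusion* | predicates $\alpha$ at $y$ and $\beta$ at $z$, where $y\approx z$ | $\alpha,\beta$ do not both hold | one of $\alpha,\beta$ is false at both ends |
| *brake* | a map $f$ from the values of a site to the vertices of a finite undirected graph | all | the two values of $f$ are equal or joined by an edge |

**Lemma 2.** *Each restriction has an extension, called its device, and a set of legal worlds with the following properties.*

*(a) A world lies under a legal world exactly when it satisfies the restriction.*

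*(b) A move from a legal world ends in a legal world. For a brake, it lies over a permitted move.*

*(c) Let $(w,w')$ be a permitted move. From any legal world over $w$, moves over $w$ lead to a world in which replacing $w$ by $w'$ changes no added component.*

*Proof.* For a constraint, forward the truth value of $\gamma$ to every agent, and call a world legal if $\gamma$ holds. All three properties are immediate.

For an exclusion, take the product with a network witnessing $y\approx z$. Impose the constraints $\alpha\Rightarrow F_y$ and $\beta\Rightarrow F_z$. A world is legal if both hold and the new factor lies in the witnessing class. Properties (a) and (b) follow. For (c), suppose $\beta$ is false at both ends. If $\alpha$ holds in $w$, then $F_y$ holds already. Otherwise the new factor is unconstrained and can be moved to a world satisfying $F_y$.

For a brake at $y$, make the following construction for each agent $j$. Since the cell is watched, there is a sequence $y=y_0,\ldots,y_m$ of successively adjacent sites such that either $y_m\in O_j$, or $y_m$ has a child $c\in An(O_j)\setminus A$. At $y_l$ put a register $\rho_l$ whose values are the vertices and edges of the graph, regarded as sets of one or two vertices. Impose the constraints
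$$f\in\rho_0\subseteq\rho_1\subseteq\cdots\subseteq\rho_m .$$

In the second case, choose an agent $k$ with $c\notin An(O_k)$, and put another such register $\rho$ at $c$, hidden from $k$. Node $c$ forwards $\rho$ to $j$ if $\rho\supseteq\rho_m$, and forwards $\rho_m$ otherwise. Changing $\rho$ is always a $k$-move.

A world is legal if all the constraints hold. Singletons give (a). Each agent sees a vertex or edge containing $f$, which gives (b).

For (c), first set $\rho$, if present, to the value being forwarded. Shrink $\rho_0,\ldots,\rho_m,\rho$, in this order, to $\{f(w)\}$. Then enlarge them in the reverse order to $\{f(w),f(w')\}$. Each change preserves the constraints and is a move. Replacing $w$ by $w'$ now changes no added component. ∎

A device reads only the original network and its own components. We can therefore attach several side by side, and call a world legal if it is legal for each. By (c), *a path of moves permitted by all the restrictions lifts to a path from any legal world over its start*. We use this throughout.

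### 5.2 Gates

**Definition 2.** For sites $y,z$, say that $y$ *gates* $z$, written $y\preceq z$, if there are a class of some network, a predicate $\mathit{Off}$ at $y$, and mutually exclusive predicates $B_0,B_1$ at $z$ such that

- both $\mathit{Off}\wedge B_0$ and $\mathit{Off}\wedge B_1$ occur in the class;
- no path in the class along which $\mathit{Off}$ holds leads from $B_0$ to $B_1$.

Informally, $z$ stores a bit that can be switched only with the cooperation of $y$.

**Lemma 3.** *The relation $\preceq$ is a preorder, and $y\approx z$ holds exactly when $y\preceq z\preceq y$. Sites in the same cell are linked.*

*Proof.* A one-bit register shows that $y\approx y$. For adjacent sites, put a bit at each and constrain the bits not to be both 1. This links them. It remains to prove three implications.

*If $y\approx z$, then $y\preceq z$.* Put a bit $\sigma$ at $y$. Put a register $b$ at $z$, with a brake given by the path $0,\frac12,1$. Impose the exclusion of $\sigma=0$ with $b=\frac12$. Take $\mathit{Off}$ to be $\sigma=0$, and $B_e$ to be $b=e$.

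*If $y\preceq z\preceq z'$, then $y\preceq z'$.* Take the product of a witness $\Pi$ for the first relation and two copies $\Pi_0,\Pi_1$ of a witness for the second. For $e=0,1$, impose at $z$ the constraint that $\Pi$ satisfies $B_e$ or $\Pi_e$ satisfies $\mathit{Off}$.

Start with all three factors in $\mathit{Off}\wedge B_0$. We can bring $\Pi_0$, then $\Pi$, then $\Pi_1$ to $\mathit{Off}\wedge B_1$. Now consider a path along which $\Pi$ stays in $\mathit{Off}$. For some $e$, the factor $\Pi$ never satisfies $B_e$, so $\Pi_e$ stays in $\mathit{Off}$ and cannot pass from $B_0$ to $B_1$. Thus the predicate $\mathit{Off}$ of $\Pi$, together with the predicates "both copies satisfy $B_e$", witnesses $y\preceq z'$.

*If $y\preceq z\preceq y$, then $y\approx z$.* Take the product of the witnesses, marking the predicates of the second with primes. Add registers $s$ at $y$ and $s'$ at $z$, each with a brake given by the path $0,1,2$. Impose the constraints
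$$\text{at }y:\quad (s\ge1\Rightarrow \mathit{Off})\wedge(s=2\vee B_0'),$$
$$\text{at }z:\quad (s'\ge1\Rightarrow \mathit{Off}')\wedge(s'=2\vee B_0).$$
Start in a legal world satisfying $\mathit{Off},B_0,\mathit{Off}',B_0'$ and $s=s'=2$. After lowering $s$ to 0, we can reach $B_1$. Symmetrically, we can reach $B_1'$.

Let $D$ be the set of legal worlds in which each factor is joined, by a path inside its witnessing class and its own $\mathit{Off}$, to its own $B_1$. In $D$ both $B_0$ and $B_0'$ fail, so $s=s'=2$. After one move we have $s,s'\ge1$, so both factors are still off. Hence $D$ is closed under moves.

The starting world is not in $D$, so its class misses $D$. A world of that class satisfying $B_1\wedge B_1'$ would have $s=s'=2$ and so belong to $D$. Thus $B_1'$ and $B_1$ witness $y\approx z$. ∎

We call the equivalence classes of $\approx$ *clusters*. They are unions of cells, they are permuted by time shifts, and $\preceq$ partially orders them. The architecture is tame exactly when all clusters are finite.

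The next lemma obtains gates from the dependency graph. A non-public node $y$ *feeds* $c$ if there is a directed path from $y$ to $c$ with no public node, except possibly $c$. It feeds a set if it feeds a member of that set.

**Lemma 4.** *Let a site $y$ feed $c$. In some network, let $\beta$ be a boolean function of the value of a non-public member $e$ of the family of $c$. Let $B_0,B_1$ be mutually exclusive predicates at a site $z$, both occurring in a class. Suppose that every path in this class from $B_0$ to $B_1$ contains a move that changes $\beta$ and is a $j$-move only for agents $j$ with $c\in An(O_j)$. Then $y\preceq z$.*

*Proof.* If $c\in A$, then $y$ and $e$ lie in one cell, so it suffices to prove $e\preceq z$. Put a register $s$ at $e$, with a brake given by the path $0,\frac12,1$, and impose $s\in\{\beta,\frac12\}$. Take $\mathit{Off}$ to be $s\ne\frac12$. Along a path inside $\mathit{Off}$, the value of $\beta$ is constant. With $s=\frac12$ every old path can be followed, and we can set $s=\beta$ at its ends.

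If $c\notin A$, let $y'$ be the last node in $A$ on the feeding path, and let $y''$ be the next node. Then $y'$ is in the cell of $y$, and $y''\notin An(O_k)$ for some $k$. Put a bit $\sigma$ at $y'$, and a bit $\rho$ at $y''$ hidden from $k$. Copy $\sigma\wedge\rho$ from $y''$ to $c$. To every $j$ with $c\in An(O_j)$, let $c$ forward a blank symbol if $\sigma\wedge\rho=1$, and $\beta$ otherwise.

Take $\mathit{Off}$ to be $\sigma=0$. Inside $\mathit{Off}$, no move of such an agent $j$ changes $\beta$. Changing $\rho$ is a $k$-move, and changing $\sigma$ is a move when $\rho=0$. So we can raise both bits, follow any old path, and lower them again. Hence $y'\preceq z$. ∎

## 6 Factorizing Common Knowledge

### 6.1 The Structure of a Move

Let $(w,w')$ be an $i$-move with $w\ne w'$. Let $\Delta$ be the set of nodes at which the two worlds differ, and let $Z$ be the set of sources in $\Delta$. For each agent $j$, put
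$$N_j=\{c\in An(O_j): \text{the family of $c$ meets }\Delta\}.$$

If the family of $c$ meets $\Delta$, let $Z_c$ be the set of sources in $Z$ with a directed path to $c$ that lies in $\Delta$, except possibly at $c$. This set is nonempty, since every non-source in $\Delta$ has a parent in $\Delta$.

The $i$-move is *connected* if $Z\subseteq An(O_i)$ and the sets $Z_c$, for $c\in N_i$, form a connected hypergraph on $Z$.

**Lemma 5.**

*(a) An $i$-move that is not connected is a composition of two $i$-moves, each of which changes fewer sources or changes nothing in $A$.*

*(b) Suppose $Z\subseteq An(O_i)$. Let $U$ be a union of watched cells containing every nonconstant site that feeds $N_i$, and let $\bar U$ be the set of remaining sites. If $u$ agrees with $w$ on $P$, then $w[\bar U\leftarrow u]$ and $w'[\bar U\leftarrow u]$ form an $i$-move that changes exactly the sources in $Z$.*

*Proof.* (a) If some source in $Z$ lies outside $An(O_i)$, change it first.

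Otherwise, split $Z$ into nonempty sets $Z',Z''$ so that each $Z_c$ with $c\in N_i$ lies in one of them. Let $x=w[Z'\leftarrow w']$. A parent $p\in\Delta$ of $c$ satisfies $Z_p\subseteq Z_c$. By induction over $An(O_i)$, therefore, $x$ agrees with $w'$ at each $c\in N_i$ with $Z_c\subseteq Z'$, and agrees with $w$ elsewhere in $An(O_i)$. So $w,x,w'$ agree on $O_i$.

(b) Call the two worlds $x,x'$. Then $x$ agrees with $w$ on $P$ and on all sources that feed $N_i$. Each parent of a node feeding $N_i$ is public or itself feeds $N_i$. By induction, $x$ agrees with $w$ on all nodes feeding $N_i$, and hence on the families of nodes of $N_i$.

The members of $Z$ feed $N_i$, so they lie outside $\bar U$ and $x'=x[Z\leftarrow w']$. We show by induction over $An(O_i)$ that $x'$ agrees with $w'$ on $\Delta$ and with $x$ off $\Delta$. This is clear at sources. At a non-source in $N_i$, the worlds $x,x'$ have the same parent values as $w,w'$ respectively. At a node outside $N_i$, no parent changes. This completes the induction, and $\Delta$ misses $O_i$. ∎

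The two worlds in (b) agree with $u[U\leftarrow w]$ and $u[U\leftarrow w']$, respectively, on $P$ and on all sites.

### 6.2 The Factorization Theorem

Fix a partition of the sites into unions of cells. A *box* consists of all worlds that have prescribed public values and whose restriction to each part lies in a prescribed set. By Lemma 1(a), the parts vary independently in a box.

**Theorem 2.** *In every network, every class is a box over the clusters.*

*Proof.* Consider only worlds with some fixed public values. Let $\equiv_n$ be the equivalence relation generated by agreement on all sites and by moves that change at most $n$ sources. By Lemma 1(b), it equals $\sim_G$ for large $n$.

List the clusters that contain a nonconstant node as $L_1,\ldots,L_m$, in an order extending $\preceq$. Put $U_l=L_1\cup\cdots\cup L_l$. We prove the following statement by induction on $n$:
$$x\equiv_n x'\quad\Longrightarrow\quad u[U_l\leftarrow x]\equiv_n u[U_l\leftarrow x']\quad\text{for all $u$ and $l$.}\tag{$H_n$}$$

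This statement makes every $\equiv_n$-class a box. To see this, suppose that $x$ agrees on each $L_l$ with a member $w_l$ of the class. If a member $x'$ agrees with $x$ on $U_{l-1}$, then $w_l[U_{l-1}\leftarrow x']$ agrees with $x$ on $U_l$, and it is a member by $(H_n)$. So some member agrees with $x$ on all sites, and $x$ is itself a member.

Statement $(H_0)$ is clear. For the induction step it suffices to treat a move $(w,w')$ that changes exactly $n$ sources and satisfies $w\not\equiv_{n-1}w'$. Among the agents for whom it is a move, choose $i$ with $N_i$ minimal under inclusion. By Lemma 5(a), the $i$-move is connected.

Let $k$ be least such that
$$w\not\equiv_{n-1}w[U_k\leftarrow w'].$$
For $l<k$, the required conclusion follows from $(H_{n-1})$. For $l\ge k$, it follows from Lemma 5(b) and this claim.

**Claim.** *Every site that feeds $N_i$ gates the sites of $L_k$.*

*Step 1: isolate the move.* Restrict each source in $Z$ to its values in $w$ and $w'$, and call these values 0 and 1. Fix all other sources as in $w$. Extend the resulting network as follows.

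- Each $c\in\Delta$ carries copies of the bits of $Z_c$.
- Each $c\in N_i$ computes a report, which is blank if the bits of $Z_c$ are all equal, and is one designated bit of $Z_c$ otherwise. It forwards the report to every $j$ with $c\in An(O_j)$.
- Suppose $\Delta\cap O_j=\emptyset$ and $N_j\ne N_i$. By minimality there is a node $c\in N_j\setminus N_i$. Forward one bit of $Z_c$ from $c$ to $j$. Agent $i$ does not see this, because $c\notin An(O_i)$.

Changing all bits from 0 to 1 is still an $i$-move. Conversely, consider any $j$-move that changes all $n$ bits. By the first and third items, $N_j=N_i$. So $j$ sees all the reports, and they must be blank at both ends. By connectedness, the ends are the all-0 and all-1 worlds. Call this move, in either direction, the *full move*. Every other move lies over a pair of $\equiv_{n-1}$-equivalent worlds.

*Step 2: the full move is needed to switch $L_k$.* Write $x\simeq_l x'$ when
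$$w[U_l\leftarrow x]\equiv_{n-1}w[U_l\leftarrow x'].$$
Statement $(H_{n-1})$ has two consequences. First, $\equiv_{n-1}$ is contained in every $\simeq_l$. Second, if $x\simeq_{k-1}x'$ and the two worlds agree on $L_k$, then $x\simeq_kx'$. For the second, take $u=w[L_k\leftarrow x]$ and $l=k-1$.

By the choice of $k$, we have $w\simeq_{k-1}w'$ and $w\not\simeq_k w'$. So every world in the class of the all-0 world lies over some $x$ with $x\simeq_{k-1}w\simeq_{k-1}w'$. If such an $x$ agrees with $w$ on $L_k$, then $x\simeq_kw$. If it agrees with $w'$ on $L_k$, then $x\simeq_kw'$. Every path from a world of the first kind to one of the second kind therefore contains the full move.

*Step 3: read the result at one site.* Choose $z\in L_k$ and add a register $b\in\{0,1,\bot\}$ there. Using one exclusion for each nonconstant site of $L_k$, require that $b=0$ implies agreement with $w$ on $L_k$. Require likewise that $b=1$ implies agreement with $w'$.

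From the all-0 world with $b=0$, we can set $b=\bot$, make the full move, and set $b=1$. By Step 2, every path in this class from $b=0$ to $b=1$ contains a move lying over the full move.

Now let a site $y$ feed $c\in N_i$. Let $\beta$ be one of the bits carried by a member of $\Delta$ in the family of $c$. The full move changes $\beta$. It is a $j$-move only if $N_j=N_i$, in which case $c\in An(O_j)$. Lemma 4 gives $y\preceq z$. ∎

### 6.3 Model Checking Tame Architectures

**Proposition 1.** *On a tame architecture, $\sim_G$ is regular in every program, and model checking is decidable.*

*Proof.* The clusters are finite, and there are finitely many up to time shift. So there is a number $d$, depending only on the architecture and $G$, such that each cluster lies within $d$ consecutive times.

Call a set of histories of length $h$ *local* if it has the form
$$\{s_0\ldots s_h:\ (s_t,\ldots,s_{\min(t+d,h)})\in R_t\text{ for all }t\le h\}.$$
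By Theorem 2, every class is local. Hence $r\sim_Gr'$ holds exactly when $r'$ belongs to every local set that contains $r$ and is closed under each $\sim_i$ with $i\in G$.

The sequence $R_0,\ldots,R_h$ is a word over a finite alphabet, so MSO can quantify over it. This gives an MSO definition of $\sim_G$ that is computable from the program. ∎

## 7 Undecidability

Fix a deterministic universal Turing machine $M$ with a one-way tape and polynomial space overhead. Its halting problem is undecidable, and halting within a number of cells given in unary is PSPACE-hard.

We first represent $M$ by changes of single letters, following Post [17] and Wrochna [19]. The letters will be the vertices of a finite graph $\Sigma$, and certain ordered pairs of letters will be *forbidden*. A word is *admissible* if no two consecutive letters form a forbidden pair. A *step* passes between admissible words by changing one letter along an edge of $\Sigma$.

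**Lemma 6.** *There is such a system with an isolated letter $\#$, a blank $\sqcup$, and a set of halting letters, in which $\#\#$ is not forbidden and the following holds. If $x$ is an initial configuration of $M$, then $\#x\sqcup^\ell\#$ is admissible. It can reach a word containing a halting letter exactly when $M$ halts from $x$ within $|x|+\ell$ cells.*

*Proof.* Write configurations with the control state attached to the scanned letter. The transitions of $M$ become rules $r:ab\to a'b'$. We may assume that the head always moves, so $b\ne b'$. No rule mentions $\#$.

A configuration has at most one successor, and a halting configuration has none. So allowing rules to be applied backwards does not change which configurations can reach a halting one.

For each rule add letters $r_1,r_2,r_3$, and add the paths $a,r_1,r_3,a'$ and $b,r_2,b'$ to $\Sigma$. Require that

- $r_1$ is followed by $b$ or $r_2$;
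- $r_3$ is followed by $r_2$ or $b'$;
- $r_2$ is preceded by $r_1$ or $r_3$.

The rule is simulated by the sequence
$$ab,\quad r_1b,\quad r_1r_2,\quad r_3r_2,\quad r_3b',\quad a'b'.$$

Conversely, decode $r_1$ as $a$ and $r_3$ as $a'$. Decode $r_2$ as $b$ after $r_1$, and as $b'$ after $r_3$. A step between $r_1$ and $r_3$ applies $r$ or its reverse to the decoded word. Every other step leaves the decoded word unchanged. ∎

**Proposition 2.** *If the architecture is not tame, model checking is undecidable for some fixed program on it. In that program $\sim_G$ is not regular, and evaluating some fixed formula $C_G\phi$ at a given history is PSPACE-complete.*

*Proof.* There are a variable $v$ and a number $p>0$ such that $v^t\approx v^{t+p}$ for all $t$. At $v^t$ put a register $S_t$ whose values are the vertices and edges of $\Sigma$, regarded as sets. Attach the following devices, said to be *anchored at $t$*.

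- A brake on $S_t$, in whose graph each edge of $\Sigma$ is joined to its two endpoints.
- For each forbidden pair $ab$, the exclusion of $a\in S_t$ with $b\in S_{t+p}$.

Choose the registers and devices to be shifts of those for $t=0$. Each node then has finitely many components, and its domain and function do not depend on time. With any initial state, this defines a program.

Choose $d$ so that $S_t$, $S_{t+p}$ and the devices anchored at $t$ use only the times $t-d+1,\ldots,t+d$. In histories of length $h$, the devices anchored in $I=[d,h-d]$ are intact. Call a history *legal* if it is legal for these devices. The remaining components only give the agents more information, so Lemma 2(b) still applies to the intact devices.

For an initial configuration $x=x_1\ldots x_n$, let $\mathit{Start}_x$ say that the history is legal, and that the registers $S_t$ with $t\in I$ are singletons spelling a word in
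$$\#^p\,x_1^p\cdots x_n^p\,\sqcup^*\,\#^p.$$
Each residue class modulo $p$ then spells a word $\#x\sqcup^\ell\#$. Let $\mathit{Halt}$ say that some $S_t$ with $t\in I$ contains a halting letter. Both properties are first-order, so they are expressible with past operators.

By Lemma 2(a), histories satisfying $\mathit{Start}_x$ exist with any number of blanks. One sets the registers after $I$ to $\{\#\}$ and chooses a legal setting for each intact device separately. This takes polynomial time.

We show that such a history is $\sim_G$-related to one satisfying $\mathit{Halt}$ exactly when one of its $p$ words can reach a halting letter.

In a legal history, consider the product of the sets $S_t$ along one residue class in $I$. All its words are admissible, and any two are connected by steps. Because of the brakes, the products before and after a move intersect. So in every related history, all words of the product are reachable from the starting word.

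Conversely, a step from $a$ to $a'$ at position $t$ is simulated by giving $S_t$ the values $\{a\}$, $\{a,a'\}$, $\{a'\}$ in turn. The restrictions permit these moves, so they lift by Lemma 2(c). Since $\#$ never changes, we have $d+p\le t\le h-d-p$. No device anchored outside $I$ reads such a register, so the lifted moves are moves of the program.

It follows that
$$\text{always}\,(\mathit{Start}_x\Rightarrow C_G\neg\mathit{Halt})$$
holds exactly when $M$ does not halt from $x$. By Section 2.2, $\sim_G$ is therefore not regular.

The same construction shows that evaluating $C_G\neg\mathit{Halt}$ at a history is PSPACE-hard. Nondeterministic search among histories of the same length, with Savitch's theorem, places the problem in PSPACE. ∎

## 8 Deciding the Criterion

### 8.1 Arbitrary Groups

**Proposition 3.** *Tameness is decidable.*

*Proof.* Failure of tameness can be confirmed by enumerating networks. We show that tameness also has checkable finite certificates. Running the two searches in parallel then decides the problem.

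*Generic moves.* Let $\Delta$ be a nonempty set of nodes with times in $[1,h]$. Suppose that it misses some $O_i$, and that each of its non-sources has a parent in $\Delta$. The sets $Z$ and $N_j$ of Section 6.1 depend only on $\Delta$.

The *generic network* for $h,\Delta$ has a bit at each source in $Z$, and its other sources are constant. Let $w_0,w_1$ be its all-0 and all-1 worlds. A non-source $c$ with time in $[1,h]$ records the tuple of its parents' values, with one exception: if $c\notin\Delta$ and the tuple is the one arising in $w_1$, it records the tuple arising in $w_0$. All other nodes are constant. The worlds $w_0,w_1$ differ exactly on $\Delta$.

Take any network that is constant outside $[1,h]$, with a move $(w,w')$ whose difference set is $\Delta$. Map generic worlds into it by sending each bit 0 or 1 to the value of that source in $w$ or $w'$. By induction along the graph, worlds that agree at a node have images that agree there. So this map preserves moves and each relation $\equiv_n$.

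*Certificates.* Consider a shift-invariant partition of the sites into finite unions of cells. Such partitions can be enumerated. In a generic network, let $E$ be the least box that contains $w_0$ and is closed under moves changing fewer than $|Z|$ sources. Call a part a *target* of $\Delta$ if no world of $E$ agrees with $w_1$ on it.

For each $h$, form a digraph on the parts that meet $[1,h]$. Draw an edge from $L'$ to $L\ne L'$ if, for some $\Delta$,

- $L$ is a target of $\Delta$; and
- $L'$ contains a site feeding $N_i$, where $O_i$ misses $\Delta$ and $N_i$ is minimal among the agents with this property.

The partition is a *certificate* if all these digraphs are acyclic.

This condition is expressible in MSO. The set $\Delta$ and the generic worlds are coded by words. So are boxes, because each part has bounded width, and its values are determined by its source bits and the public values. For generic worlds $x,x'$, the pattern of equalities among $x,x',w_0,w_1$ at a non-source is determined by the patterns at its parents and by membership in $\Delta$. Thus moves are definable. Least closed boxes, feeding paths and acyclicity are definable by set quantification. Hence it is decidable whether a partition is a certificate.

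*If the architecture is tame, the clusters form a certificate.* Apply the proof of Theorem 2 to a generic network, with $n=|Z|$. The $\equiv_{n-1}$-class of $w_0$ is a box, so it equals $E$. If there is a target, then $w_0\not\equiv_{n-1}w_1$, and the proof supplies an index $k$.

Clusters before $L_k$ are not targets, by the choice of $k$. Later clusters contain no member of $Z$, by the Claim, so they are not targets either. Thus $L_k$ is the only target. By the Claim, every edge goes strictly upwards in $\preceq$.

*A certificate implies tameness.* Fix $h$ and order the parts $L_1,\ldots,L_m$ topologically. We prove $(H_n)$ for this order, simultaneously for all networks that are constant outside $[1,h]$.

Given a move $(w,w')$ that changes $n$ sources, consider its generic network. By $(H_{n-1})$, the set $E$ is the $\equiv_{n-1}$-class of $w_0$. If there is no target, then $w\equiv_{n-1}w'$ and we are done.

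Otherwise let $L_k$ be the first target. For $l<k$, we have $w_0[U_l\leftarrow w_1]\in E$. So $w\equiv_{n-1}w[U_l\leftarrow w']$, and $(H_{n-1})$ applies. For $l\ge k$, choose $i$ as in the definition of the digraph. Lemma 5(a), applied to the generic move, gives $Z\subseteq An(O_i)$. The order places every nonconstant site feeding $N_i$ in $U_k$. So Lemma 5(b) applies.

By shift invariance, every class of every network is therefore a box over the partition. Linked sites lie in the same part, and all clusters are finite. ∎

### 8.2 A Graphical Test

The procedure above comes with no useful bound on its running time. We now give an efficient test that is always sound, and is exact under the following condition.

> $(*)$ Each node belongs to $An(O_j)$ for at most one $j\in G$, or for every $j\in G$.

The condition holds for every group of two agents. It also holds when every variable can influence the observations of every agent.

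Join two nodes of $An(O_i)\setminus O_i$ if they lie in the family of a common node of $An(O_i)$. Call the components *$i$-blocks*. Call the components of $A\setminus O_i$, under the adjacency of Section 4, *$i$-pieces*. Each piece lies in one cell and in one block. An $i$-piece is *exposed* if, for every $j\ne i$, it meets $O_j$ or has a child in $An(O_j)\setminus A$.

**Definition 3.** The *guard graph* has the sites as vertices. Adjacent sites are joined in both directions. There is also an edge $y\to z$ if, for some $i$, the site $z$ lies in an exposed $i$-piece, and $y$ feeds a node of $An(O_i)$ whose family meets the $i$-block of $z$.

**Theorem 3.** *If all strongly connected components of the guard graph are finite, the architecture is tame. Under $(*)$, these components are exactly the clusters, so the converse holds too. Their finiteness can be tested in polynomial time.*

*Proof.* Let $U$ be a set of sites closed under predecessors in the guard graph. We show that
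$$u[U\leftarrow w]\sim_G u[U\leftarrow w']$$
for every move $(w,w')$ and every $u$ that agrees with $w$ on $P$. By Lemma 5(a), we may assume that the move is a connected $i$-move. Then $\Delta\cap An(O_i)$ lies in one $i$-block, and this block meets the family of every node of $N_i$.

If the block has an exposed piece inside $U$, every site feeding $N_i$ lies in $U$. Lemmas 5(b) and 1(b) give the conclusion.

Otherwise, start from $u[U\leftarrow w]$, and replace the pieces in $U$ that meet $\Delta$ by their values in $w'$, one at a time. Leave the sources outside $A$ unchanged. Let $J$ be such a piece. If the family of a node of $A$ meets $J$, its members outside $J$ lie in $O_i\cap(U\cup P)$, where the current world agrees with $w'$. So the replacement respects the equations and changes nothing else in $A$. Since $J$ is not exposed, it changes nothing in some $O_j$, and is a move. This proves the displayed relation.

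Applying it along a path shows that $x[U\leftarrow x']\sim_G x$ whenever $x\sim_Gx'$. Sites in different strongly connected components are separated by some such $U$, so they are not linked. This proves the first assertion.

Now assume $(*)$. By Lemma 3, it suffices to prove $y\preceq z$ for each edge of the second kind. Let $i$ witness the edge, let $c$ be the node that $y$ feeds, and let $e$ be a member of its family in the block of $z$.

Choose a finite connected subset $T_0$ of the piece of $z$ that contains $z$ and a witness of exposure for every $j\ne i$. Enlarge it to a finite connected subset $T$ of the block that contains $e$. At each node of $T$ put a bit hidden from $i$. Then make these additions.

- Constrain adjacent bits in $T_0$ to be equal.
- Let each $j\ne i$ see a bit of $T_0$, either directly or by forwarding it through a child in $An(O_j)\setminus A$. By $(*)$, the forwarding path avoids $O_i$.
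- Forward to $i$ the exclusive-or of each pair of bits that are joined in the block.

In the class of the all-0 world, flipping every bit is an $i$-move. Any move that changes the bit at $z$ is a move for $i$ alone, and it changes the bit at $e$. Lemma 4 gives $y\preceq z$.

Finally, sites and exposed pieces can be identified by reachability computations modulo time shift. Paths of the guard graph are represented in a periodic graph with three kinds of layer: the sites, a copy of the non-public nodes for following feeding paths, and a copy of each $An(O_i)\setminus O_i$ for crossing blocks.

The quotient of this graph by time shift has polynomial size. Weight each edge by its time displacement. Two different instances of a site are mutually reachable exactly when its strongly connected component in the quotient contains both a positive and a negative cycle. The Bellman–Ford algorithm tests this in polynomial time. ∎

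**Corollary 1.** *Suppose every node is an ancestor of $O_i$ for every $i\in G$. Then model checking is decidable exactly when each infinite component of the moralized dependency graph, with the public nodes deleted, misses some $O_i$.*

*Proof.* Here $A$ contains every node, so $(*)$ holds and every guard edge stays inside a cell. A cell is watched exactly when it meets every $O_i$. ∎

### 8.3 The Examples Revisited

Corollary 1 applies to the repeated Dining Cryptographers. The announcements are public, and the other nodes form one finite cell per round. The private memory variable joins these into one infinite cell that meets every $O_i$.

In the one-way chain, $P$ is empty and the cells are the singletons $\{x^t\}$ and $\{y^t\}$. Apart from loops, the guard graph is the path
$$\cdots\to y^{t-1}\to x^t\to y^t\to\cdots.$$
So the architecture is tame, although its moralized graph is connected. If $a^t$ also reads $x^{t-1}$, all the nodes $x^t$ lie in one 1-block, and hence in one strongly connected component.

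## 9 Related Work and Conclusion

The use of timed dependency graphs and discrete conditional independence in epistemic model checking comes from van der Meyden [15]. For unrestricted systems, undecidability is due to van der Meyden and Shilov [16], and PSPACE-completeness at a given history to van der Meyden [14]. Berwanger and van den Bogaard [2] relate the underlying chains of indistinguishability to iterated transductions. Proposition 2 shows that these lower bounds hold on every architecture that is not tame.

Earlier positive results assume broadcast communication [13], comparable observations [3], or, for synthesis, recurring common knowledge of the state [1]. In our terms, a group with comparable observations has no sites at all. Those results also address problems that we do not treat, such as fixpoint logics and the construction of strategies.

Finkbeiner and Schewe [7] classified the architectures with decidable distributed synthesis by the absence of information forks. Theorem 1 is a classification of the same kind for common knowledge. Its boundary is different, since it allows agents with incomparable information.

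Our methods have relatives in planning and reconfiguration. Williams and Nayak [18] exploit reversible actions with acyclic causal dependencies. Chen and Giménez [6] classify reversible planning by the strongly connected components of the causal graph. Our use of exclusions as wires is in the spirit of constraint logic [9]. In those settings the local operations are supplied as input. Here a move may change a whole history, and the useful local operations must be extracted from the agents' observations. Theorem 2 performs this extraction.

Theorem 1 extends directly to a logic with common knowledge operators for several groups. Model checking is then decidable exactly when the architecture is tame for each group.

Three questions remain open. First, we assumed a single initial state, and the definition of $O_i$ uses this. Secret initial values that persist forever, as allowed in [13] and [15], need a separate analysis. Second, the lower bound uses past operators, so a logic with only future operators might be decidable on more architectures. Third, we do not know the complexity of deciding tameness when $(*)$ fails.

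## References

[1] D. Berwanger and A. B. Mathew. Infinite games with finite knowledge gaps. arXiv:1411.5820.

[2] D. Berwanger and M. van den Bogaard. Consensus game acceptors and iterated transductions. arXiv:1501.07131.

[3] R. Bozianu, C. Dima and C. Enea. Model checking an epistemic μ-calculus with synchronous and perfect recall semantics. *TARK*, 2013.

[4] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960. Also: On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.

[5] D. Chaum. The dining cryptographers problem. *J. Cryptology* 1, 1988.

[6] H. Chen and O. Giménez. Causal graphs and structurally restricted planning. *J. Comput. Syst. Sci.* 76, 2010.

[7] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[8] D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 1990.

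[9] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theor. Comput. Sci.* 343, 2005.

[10] J. Jäckle and S. Eisinger. A hierarchically constrained kinetic Ising model. *Z. Phys. B* 84, 1991.

[11] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.

[12] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

[13] R. van der Meyden. Finite state implementations of knowledge-based programs. *FSTTCS*, 1996.

[14] R. van der Meyden. Common knowledge and update in finite environments. *Inf. Comput.* 140, 1998.

[15] R. van der Meyden. Optimizing epistemic model checking using conditional independence. arXiv:1610.03935, 2016.

[16] R. van der Meyden and N. V. Shilov. Model checking knowledge and time in systems with perfect recall. *FSTTCS*, 1999.

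[17] E. L. Post. Recursive unsolvability of a problem of Thue. *J. Symbolic Logic* 12, 1947.

[18] B. C. Williams and P. P. Nayak. A reactive planner for a model-based executive. *IJCAI*, 1997.

[19] M. Wrochna. Reconfiguration in bounded bandwidth and treedepth. arXiv:1405.0847.
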